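# The Exact Range of the Gaussian Approximation for the Generalised Poisson–Dirichlet Frequency Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\alpha\in(0,1)$ and take a sample of size $n$ from $\mathrm{PD}_\alpha^{(r)}$, the model obtained by deleting the $r$ largest jumps of an $\alpha$-stable subordinator. Maller and Shemehsavar showed that, for fixed $r$ and $J$, the first $J$ components of the frequency spectrum are asymptotically normal given the number of species $K_n$. We find the exact order, in probability, of the error in this conditional approximation when $r$ and $J$ depend arbitrarily on $n$. With $b=n^\alpha(1+r)^{1-\alpha}$, the order is $1\wedge\big(r+J^{(1+\alpha)/2}\log^{3/2}(eJ)\big)/\sqrt b$ over orthants or rectangles, and $1\wedge(r+J)J^{\alpha/2}/\sqrt b$ over convex sets. For $r=o(n^{\alpha/(1+\alpha)})$ we also find the rectangle error explicitly, up to $o_P(1)$, throughout its passage from 0 to 1. For fixed $J$, replacing $K_n$ by $K_n+\lfloor r\rfloor$ extends the normal limit to $r=o(n/\log n)$. This extension fails for $r\sim cn/\log n$ with $c$ large.

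## 1. Introduction

The ranked and normalised jumps of an $\alpha$-stable subordinator form the random discrete distribution $\mathrm{PD}_\alpha$ of Kingman (1975). Two extensions of it are used in gene and species sampling. One is the family $\mathrm{PD}(\alpha,\theta)$ of Pitman and Yor (1997). The other is the family $\mathrm{PD}_\alpha^{(r)}$ of Ipsen and Maller (2017), in which the $r$ largest jumps are removed before normalising.

In a sample of size $n$, let $M_{jn}$ count the species seen exactly $j$ times, and let $K_n=\sum_jM_{jn}$. Theorem 2.1 of Maller and Shemehsavar (2023), hereafter "MS", concerns $\mathrm{PD}_\alpha^{(r)}$ with $r$ and $J$ fixed. It shows that $(M_{jn}/K_n)_{j\le J}$, centred and normed, has a normal limit conditionally on $K_n$. For $\mathrm{PD}(\alpha,\theta)$, Bercu and Favaro (2026) have since proved weak convergence of the whole sequence in $\ell^2$.

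These results leave two questions open. How many components can be treated as jointly normal? Convergence in $\ell^2$ does not say, because that norm gives vanishing weight to the remote components. And how large may $r$ be relative to $n$? We answer both by matching upper and lower bounds, valid for all sequences $r=r_n$ and $J=J_n$.

Section 2 contains the main theorem. Section 3 treats a corrected centring for large $r$, Pearson's statistic, and $\mathrm{PD}(\alpha,\theta)$. Section 4 discusses related work and the sources of our methods. The two lemmas behind the main theorem are proved in the Appendix.

## 2. Gaussian Approximation for $(\mathbf M_n(\alpha,r),K_n(\alpha,r))$ as $n\to\infty$

Throughout, $\alpha\in(0,1)$ is fixed, while $r=r_n\in[0,\infty)$ and $J=J_n\in\mathbb N$ may vary. Let $\gamma_s$ denote a gamma variable with shape $s$ and unit scale, with $\gamma_0=0$. Take $G=\gamma_r$ independent of the points $\Gamma_1<\Gamma_2<\cdots$ of a unit rate Poisson process, and put
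$$x_i=(G+\Gamma_i)^{-1/\alpha},\qquad T=\sum_ix_i .$$
Then $\mathrm{PD}_\alpha^{(r)}$ is the law of $(x_i/T)_{i\ge1}$, and $r=0$ gives $\mathrm{PD}_\alpha$. Write $\mathbf M_n^J=(M_{jn})_{j\le J}$, with $M_{jn}=0$ for $j>n$. Define
$$q_j=\frac{\alpha\Gamma(j-\alpha)}{j!\,\Gamma(1-\alpha)}\asymp j^{-1-\alpha}\quad(j\ge1),\qquad q_0=1-\sum_{j=1}^Jq_j=\frac{J-\alpha}{\alpha}\,q_J\asymp J^{-\alpha}.$$
The $q_j$, $j\ge1$, decrease from $q_1=\alpha$. With $\mathbf q=(q_1,\dots,q_J)^T$, let
$$\mathbf Q=\operatorname{diag}(\mathbf q)-\mathbf q\mathbf q^T,\qquad\text{so that}\qquad \mathbf Q^{-1}=\operatorname{diag}(1/q_j)+q_0^{-1}\mathbf 1\mathbf 1^T. \tag{2.1}$$

Let $\mathcal O\subset\mathcal R\subset\mathcal C$ be the following classes of subsets of $\mathbb R^J$: the orthants $\{\mathbf y\le\mathbf a\}$, with $a_j=\infty$ allowed; the products of intervals; and the convex Borel sets. For a class $\mathcal A$, let $d_{\mathcal A}$ be the supremum over $\mathcal A$ of the absolute difference of two laws. The error in the conditional normal approximation is
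$$\Delta_n(\mathcal A)=d_{\mathcal A}\big(\mathcal L(\mathbf W_n\mid K_n),\,N(\mathbf 0,\mathbf Q)\big),\qquad \mathbf W_n=\sqrt{K_n}\,\big(\mathbf M_n^J/K_n-\mathbf q\big).$$
Set
$$R=1+r,\qquad \ell=n/R,\qquad b=R\ell^\alpha=n^\alpha R^{1-\alpha},\qquad L=\log(eJ),$$
and define a continuous increasing function on $[0,\infty]$, with $D(0)=0$ and $D(\infty)=1$, by
$$D(\tau)=\sup_{x>0}\big(e^{-x}-e^{-xe^\tau}\big)=(1-e^{-\tau})\exp\Big(-\frac{\tau}{e^\tau-1}\Big).$$
We write $\xi_n\asymp_Pa_n$ if $\log(\xi_n/a_n)=O_P(1)$. Positive constants $c,C$ may depend on $\alpha$ and on constants implicit in the assumptions in force.

**Theorem 2.1.** *For the $\mathrm{PD}_\alpha^{(r)}$ model, with arbitrary sequences $r_n\ge0$ and $J_n\ge1$, we have as $n\to\infty$*
$$\Delta_n(\mathcal A)\asymp_P1\wedge\frac{r+J^{(1+\alpha)/2}L^{3/2}}{\sqrt b},\qquad \mathcal A=\mathcal O,\mathcal R, \tag{2.2}$$
$$\Delta_n(\mathcal C)\asymp_P1\wedge\frac{(r+J)J^{\alpha/2}}{\sqrt b}. \tag{2.3}$$
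*If $r=o(n^{\alpha/(1+\alpha)})$, then for $\mathcal A=\mathcal O,\mathcal R$ and arbitrary $J_n$,*
$$\Delta_n(\mathcal A)=D\Big(\frac{(2\log J)^{3/2}}{6\sqrt{K_nq_J}}\Big)+o_P(1). \tag{2.4}$$

**Remarks.** (i) By (2.2), the conditional distribution function of $\mathbf W_n$ is uniformly close to the normal one, in probability, if and only if
$$r=o\big(n^{\alpha/(1+\alpha)}\big)\qquad\text{and}\qquad J=o\big((b/\log^3n)^{1/(1+\alpha)}\big).$$
For convex sets the condition is $(r+J)^2J^\alpha=o(b)$. For fixed $r$ this reads $J=o(n^{\alpha/(2+\alpha)})$.

(ii) For fixed $r$ and $J$ we get $E\Delta_n(\mathcal O)\to0$. Together with the limit law of $K_n/n^\alpha$ in Ipsen, Maller and Shemehsavar (2021), this gives back the joint limit in MS.

**Proof of Theorem 2.1:** Let $\mathbf N_k\sim\mathrm{Mult}(k)$ be the counts in cells $1,\dots,J$ from $k$ multinomial trials with probabilities $q_0,\dots,q_J$. Let $\mathbf Y_k\sim N(k\mathbf q,k\mathbf Q)$. Put
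$$K_n^*=K_n+\lfloor r\rfloor,\qquad \delta=(J/\ell)^{\alpha/2}=\sqrt{RJ^\alpha/b},\qquad \kappa_\alpha=\Gamma(1-\alpha)\Big(\frac{1-\alpha}{\alpha}\Big)^\alpha .$$
The first lemma says that the small counts are nearly multinomial, provided the deleted species are included among the trials. The second measures the distance from multinomial to normal. Both are proved in the Appendix.

**Lemma 2.1.** *(a) If $J+\log n=o(\ell)$, then*
$$d_{TV}\big(\mathcal L(\mathbf M_n^J\mid K_n),\mathrm{Mult}(K_n^*)\big)=O_P(\delta).$$

*(b) Under the same condition, $\sqrt R\log(K_n^*/(\kappa_\alpha b))$ is tight. If also $r\to\infty$, it converges in law to $N\big(0,2(1-\alpha)^2/(2-\alpha)\big)$.*

*(c) If $r\to\infty$, at any rate, then*
$$M_{1n}-\alpha K_n=\alpha G\big(1-e^{-(1-\alpha)n/(\alpha G)}\big)+O_P\big(\sqrt n+n/\sqrt r\big).$$

**Lemma 2.2.** *Let $\mu=kq_J$, $e_{\mathcal C}=\sqrt{J/\mu}$ and $e_{\mathcal O}=e_{\mathcal R}=\sqrt{L^3/\mu}$.*

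*(a) For each of the three classes and all $k,J$, we have $d_{\mathcal A}(\mathbf N_k,\mathbf Y_k)\le Ce_{\mathcal A}$.*

*(b) There are $J_0,k_0$ such that $d_{\mathcal A}(\mathbf N_k,\mathbf Y_k)\ge c(1\wedge e_{\mathcal A})$ for $J\ge J_0$ and $k\ge k_0$. This remains true when the first coordinate is deleted.*

*(c) For $\mathcal A=\mathcal O,\mathcal R$, as $k\to\infty$ and uniformly in $J$,*
$$d_{\mathcal A}(\mathbf N_k,\mathbf Y_k)=D\big((2\log J)^{3/2}/(6\sqrt\mu)\big)+o(1).$$

By passing to subsequences, we may assume that either $r/\sqrt b\to\infty$ or $r=O(\sqrt b)$.

*Case 1: $r/\sqrt b\to\infty$.* If $r<n^{3/4}$, Lemma 2.1(a),(b) with $J=1$ give $M_{1n}-\alpha K_n=\alpha r+O_P(\sqrt b)$ and $K_n=O_P(b)$. If $r\ge n^{3/4}$, the main term in Lemma 2.1(c) is $\asymp_Pr\wedge n$, the error is $O_P(n^{5/8})$, and $K_n\le n$. Either way, the first coordinate of $\mathbf W_n$ tends to $\infty$ in probability. So $\Delta_n(\mathcal O)\to1$ in probability, as required.

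*Case 2: $r=O(\sqrt b)$.* Write the untruncated rates in (2.2) and (2.3) as $\varepsilon=(r\omega+t_J)/\sqrt b$, where
$$(\omega,t_J)=\big(1,\,J^{(1+\alpha)/2}L^{3/2}\big)\ \text{ for }\mathcal O,\mathcal R,\qquad (\omega,t_J)=\big(J^{\alpha/2},\,J^{1+\alpha/2}\big)\ \text{ for }\mathcal C .$$
Each $\Delta_n(\mathcal A)$ is nondecreasing in $J$. If $t_J>\sqrt b$, the upper bound is trivial, and for the lower bound we may decrease $J$ to the largest value with $t_J\le\sqrt b$. So for (2.2) and (2.3) we assume $t_J\le\sqrt b$. Then $\varepsilon=O(1)$ and $J^{1+\alpha}\le b$.

Let $m=R+J^{(1+\alpha)/2}=O(\sqrt b)$. We have
$$\delta\le m^\beta/\sqrt b,\qquad \varepsilon\ge m/(2\sqrt b),\qquad\text{where }\beta=\tfrac12+\tfrac{\alpha}{1+\alpha}<1. \tag{2.5}$$
Thus $\delta\to0$. Also $\ell^\alpha=b/R\ge cn^{\alpha/2}$. So Lemma 2.1 applies, and $K_n\asymp_Pb$. The three classes are invariant under translations and dilations. Hence, with $s=\lfloor r\rfloor$,
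$$\Delta_n(\mathcal A)=d(K_n)+O_P(\delta),\qquad d(k):=d_{\mathcal A}(\mathbf N_{k+s},\mathbf Y_k). \tag{2.6}$$

Take $k\asymp b$. We claim that
$$d_{\mathcal A}(\mathbf Y_{k+s},\mathbf Y_k)\le Cs\omega/\sqrt k, \tag{2.7}$$
and that $\omega$ may be replaced by 1 when the first coordinate is deleted.

The change of covariance costs at most $C\sqrt J\,s/k\le Cs/\sqrt k$ in total variation. The change of mean costs at most $Cs(\mathbf q^T\mathbf Q^{-1}\mathbf q/k)^{1/2}$. Here $\mathbf q^T\mathbf Q^{-1}\mathbf q=v/(1-v)$, where $v$ is the total probability of the retained cells. This is $O(J^\alpha)$ in general, and $O(1)$ without the first cell.

For rectangles, shift the coordinates one block $2^i\le j<2^{i+1}$ at a time. Coordinate $j$ moves by $O(s\sqrt{q_j/k})$ standard deviations. By Nazarov's inequality, stated as (5.9) below, block $i$ costs at most $C\sqrt{i+1}\,2^{-i(1+\alpha)/2}s/\sqrt k$. Summing over $i$ completes the proof of the claim.

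Lemma 2.2(a) and (2.7) give $d(k)\le C\varepsilon$. With (2.5) and (2.6), this proves the upper bounds.

For the lower bounds, consider the first coordinate if $\mathcal A\ne\mathcal C$, and the sum of all coordinates if $\mathcal A=\mathcal C$. For $\mathbf N_{k+s}$ this statistic is binomial with variance $\asymp k/\omega^2$. Its mean exceeds the median of the same statistic of $\mathbf Y_k$ by at least $\alpha s$. The Berry–Esseen theorem therefore gives
$$d(k)\ge(cs-C)\,\omega/\sqrt k .$$
Next, Lemma 2.2(b) and (2.7), both without the first coordinate, give
$$d(k)\ge\big(ct_J-C(s+1)\big)/\sqrt k .$$
For $J<J_0$ this holds trivially on enlarging $C$. Averaging the two inequalities, with a small fixed weight on the second, yields $d(k)\ge c\varepsilon-C\delta$.

If $m\to\infty$, then $\delta=o(\varepsilon)$ by (2.5), and the lower bounds follow from (2.6). If $m$ is bounded, then $\varepsilon\asymp b^{-1/2}$. In that case note that $M_{1n}$ is integer valued, whereas the first coordinate of $\mathbf Y_k$ puts mass at least $c/\sqrt k$ strictly between two consecutive integers. Hence $\Delta_n(\mathcal O)\ge c/\sqrt{K_n}$. This proves (2.2) and (2.3).

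Finally, the hypothesis of (2.4) is equivalent to $r=o(\sqrt b)$. If $J^{1+\alpha}\le b$, then (2.6) and (2.7) still hold, with errors tending to zero, and Lemma 2.2(c) gives (2.4). At $J=\lfloor b^{1/(1+\alpha)}\rfloor$ both sides of (2.4) tend to 1 in probability. Larger $J$ are therefore covered by monotonicity. $\square$

## 3. Other Limits

### 3.1 Restoring the deleted species

The terms involving $r$ in the numerators of (2.2) and (2.3) come from a bias, which can be removed. Define $\mathbf W_n^*$ and $\Delta_n^*$ as before, but with $K_n^*=K_n+\lfloor r\rfloor$ in place of $K_n$.

**Theorem 3.1.** *Suppose $J+\log n=o(n/(1+r))$.*

*(i) $\Delta_n^*(\mathcal C)\to0$ in probability if and only if $J^{2+\alpha}=o(b)$.*

*(ii) Formula (2.4) holds for $\Delta_n^*$, with $K_n^*$ in place of $K_n$.*

*(iii) If $J$ is fixed and $r\to\infty$, then $\mathbf W_n^*$ and $\sqrt r\,(K_n^*/(\kappa_\alpha b)-1)$ converge jointly to independent $N(\mathbf 0,\mathbf Q)$ and $N(0,2(1-\alpha)^2/(2-\alpha))$ variables.*

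*If instead $r\sim cn/\log n$ with $c>2(1-\alpha)/\alpha$, the first coordinate of $\mathbf W_n^*$ tends to $-\infty$ in probability.*

**Proof of Theorem 3.1:** By Lemma 2.1, $K_n^*\asymp_Pb$, and $\Delta_n^*(\mathcal A)$ differs by $o_P(1)$ from $d_{\mathcal A}(\mathbf N_k,\mathbf Y_k)$ evaluated at $k=K_n^*$. Lemma 2.2 now gives (i) and (ii). Part (iii) follows from (ii) and Lemma 2.1(b).

For the last assertion, Lemma 2.1(c) and $G-r=O_P(\sqrt r)$ give
$$M_{1n}-\alpha K_n^*=-n^{1-(1-\alpha)/(\alpha c)+o_P(1)}+O_P\big(\sqrt{n\log n}\big).$$
Here $1-(1-\alpha)/(\alpha c)>1/2$, while $K_n^*\le2n$ for large $n$. $\square$

### 3.2 Pearson's statistic

A third threshold appears for
$$X_n^2=\sum_{j=1}^J\frac{(M_{jn}-K_n^*q_j)^2}{K_n^*q_j}.$$

**Theorem 3.2.** *Suppose $J\to\infty$ and $J+\log n=o(n/(1+r))$. Then the conditional law, given $K_n$, of*
$$\frac{X_n^2-J}{\big(2J+\sum_{j=1}^J1/(K_n^*q_j)\big)^{1/2}}$$
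*converges weakly to $N(0,1)$ in probability. The Kolmogorov distance between the law of $X_n^2$ and $\chi^2_J$ tends to zero if and only if $J^{1+\alpha}=o(b)$.*

**Proof of Theorem 3.2:** By Lemma 2.1 it suffices to treat $\mathbf N_k$ with $k\asymp b$. With $\mu=kq_J$, we have $J\mu\asymp R/\delta^2\to\infty$.

The terms with $j\le J^{1/4}$ have total mean at most $J^{1/4}$ and can be dropped. The remaining counts are within total variation distance $\sum_{j>J^{1/4}}q_j\to0$ of independent Poisson variables. This follows by conditioning on their total and using $d_{TV}(\mathrm{Bin}(k,p),\mathrm{Poi}(kp))\le p$ (Barbour and Hall, 1984).

For a Poisson count with mean $\mu_j$, the summand has mean 1, variance $2+1/\mu_j$, and fourth moment at most $C(1+\mu_j^{-3})$. Since $\sum_j1/\mu_j\asymp J/\mu$, the Lyapunov ratio is $O(1/J+1/(J\mu))\to0$. This proves the first assertion.

The limiting variance of $(X_n^2-J)/\sqrt{2J}$, given $K_n$, thus exceeds 1 by a quantity $\asymp_PJ^{1+\alpha}/b$. This gives the second assertion. $\square$

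### 3.3 The Pitman sampling formula

**Corollary 3.1.** *For fixed $\theta>-\alpha$, Theorems 2.1 and 3.2 hold for $\mathrm{PD}(\alpha,\theta)$ on setting $r=0$.*

**Proof of Corollary 3.1:** By Pitman's sampling formula, the likelihood ratio of the spectrum relative to $\mathrm{PD}_\alpha$ is
$$\frac{\Gamma(\theta+1)\Gamma(n)\Gamma(\theta/\alpha+K_n)}{\Gamma(\theta/\alpha+1)\Gamma(n+\theta)\Gamma(K_n)}.$$
So the conditional laws given $K_n$ agree, and the ratio is bounded when $K_n\asymp n^\alpha$. Moreover $K_n\asymp_Pn^\alpha$ in both models (Pitman, 2006, Theorem 3.8). Hence statements in probability about functions of $K_n$ transfer. $\square$

## 4. Discussion

The closest results are those of MS, published as Maller and Shemehsavar (2024), and of Bercu and Favaro (2026). Both are weak limit theorems with fixed parameters. For $\mathrm{PD}(\alpha,\theta)$, Maller and Shemehsavar (2026) find limits of sums $\sum_jf(j/n)M_{jn}$, which are governed by counts with $j$ of order $n$.

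A single count $M_{jn}$ in that model becomes mixed Poisson at $j\asymp n^{\alpha/(1+\alpha)}$ (Banderier, Kuba and Wallner, 2024; see also Stufler, 2022). Garza and Wang (2026) describe its fluctuations at and below this scale. Theorem 2.1 and Corollary 3.1 show that joint normality ends earlier: by a factor $(\log n)^{3/(1+\alpha)}$ for rectangles, and by a power of $n$ for convex sets.

Several ideas in our proofs are borrowed. The representation by i.i.d. large block sizes is the one used in MS. The latent time $U$ is that of James, Lijoi and Prünster (2009). Bounding total variation by differences of local probabilities follows Arratia, Barbour and Tavaré (2003). Jittered multinomials were compared with normals by Carter (2002) and Ouimet (2021), and Lemma 5.1 is only a tool of that kind. Poisson conditioning for multinomial rectangles appears in Levin (1981). The multinomial step of Theorem 3.2 is of the type in Morris (1975).

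The role of $\log^3J$ for skewed coordinates is known from Anderson, Coles and Hüsler (1997) and Koike (2021). The rectangle bound in Lemma 2.2(a) also follows from the general theorem of He and Cheng (2026). For convex sets, a third-moment bound as in Bentkus (2003) would require $J^{3+\alpha}=o(k)$, even with a dimension-free constant. Lemma 2.2 shows that the true condition is $J^{2+\alpha}=o(k)$.

We have not found an analogue of (2.4) for convex sets, and our constants are not uniform as $\alpha$ approaches 0 or 1.

## 5. Appendix: Proofs of Lemmas 2.1 and 2.2

### 5.1 An entropy bound

**Lemma 5.1.** *Let $\mathbf N$ be the counts in cells $1,\dots,J$ from $k$ trials with positive probabilities $p_0,\dots,p_J$. Let $\mathbf Y$ be normal with the same mean and covariance $\Sigma$, and let $\mathbf V$ be independent and uniform on $[-\frac12,\frac12]^J$. The relative entropy of $\mathbf N+\mathbf V$ with respect to $\mathbf Y$ is at most $C\operatorname{tr}\Sigma^{-1}$, with $C$ absolute. Hence, by Pinsker's inequality,*
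$$d_{TV}(\mathbf N+\mathbf V,\mathbf Y)\le C(\operatorname{tr}\Sigma^{-1})^{1/2}.$$

**Proof of Lemma 5.1:** Put $\mu_j=kp_j$ and $\psi(x)=x\log x-x$. Stirling's formula gives
$$\log m!\ge\psi(m+\tfrac12)+\tfrac12\log2\pi-C/(m+1),\qquad m\ge0.$$
Since $\psi^{(4)}>0$, $\psi$ dominates its cubic Taylor polynomial at $\mu_j+\frac12$. We also have
$$E(N_j+1)^{-1}\le1/\mu_j,\qquad |E(N_j-\mu_j)^3|\le\mu_j,\qquad \psi(\mu_j+\tfrac12)\ge(\mu_j+\tfrac12)\log\mu_j-\mu_j .$$
Together these give, for $0\le j\le J$,
$$E\log N_j!\ge(\mu_j+\tfrac12)\log\mu_j-\mu_j+\tfrac12\log2\pi+\tfrac12(1-p_j)-C/\mu_j .$$
Insert this in the logarithm of the multinomial mass function, and use $\det\Sigma=k^J\prod_{j=0}^Jp_j$. The expected log density of $\mathbf N+\mathbf V$ is then at most
$$-\tfrac12\log\big((2\pi e)^J\det\Sigma\big)+C\sum_{j=0}^J1/\mu_j .$$
The expected log density of $\mathbf Y$, evaluated at $\mathbf N+\mathbf V$, equals $-\frac12\log((2\pi e)^J\det\Sigma)-\frac1{24}\operatorname{tr}\Sigma^{-1}$. Subtract, noting that $\operatorname{tr}\Sigma^{-1}=\sum_{j\ge1}1/\mu_j+J/\mu_0$. $\square$

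### 5.2 Proof of Lemma 2.1

*Step 1: Poisson embedding.* Let individuals of species $i$ arrive in a Poisson process of rate $x_i$. Let $Z_j(u)$ count the species with $j$ arrivals by time $u$, and put $K(u)=\sum_jZ_j(u)$ and $S(u)=\sum_jjZ_j(u)$. The first $n$ arrivals form the sample. The last of them occurs at time $U=\gamma_n/T$, with $\gamma_n$ independent of $T$.

Given $G$, the $x_i$ form a Poisson process with intensity $\alpha x^{-\alpha-1}$ on $(0,G^{-1/\alpha})$. So the $Z_j(u)$ are conditionally independent Poisson variables with means
$$\nu_j=\kappa\,q_j\,P(\gamma_{j-\alpha}\le\lambda),\qquad \kappa=\Gamma(1-\alpha)u^\alpha,\qquad \lambda=uG^{-1/\alpha}\in(0,\infty]. \tag{5.1}$$
Their sum is $\nu=u^\alpha\int_0^\lambda(1-e^{-z})\alpha z^{-\alpha-1}dz$. Extending the integral to infinity, or integrating by parts, gives respectively
$$0\le\nu-\kappa+G\le Ge^{-\lambda},\qquad \nu_1-\alpha\nu=\alpha G(1-e^{-\lambda}). \tag{5.2}$$

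Given the $x_i$, the species labels are independent of the arrival times, and $U$ has density $(n/u)P(S(u)=n\mid(x_i))$. Therefore, when $\sum_jjm_j=n$,
$$P\big(U\in du,\ M_{jn}=m_j\ \forall j\mid G\big)=\frac nu\,P\big(Z_j(u)=m_j\ \forall j\mid G\big)\,du. \tag{5.3}$$
For $r>0$, integrating out $U$ and $G$ gives the sampling formula (2.1) of MS.

For $G>0$, the $i$th conditional cumulant of $T$ is $\alpha G^{1-i/\alpha}/(i-\alpha)$. To prove (c), take $u=n/E(T\mid G)$, so that $\lambda=(1-\alpha)n/(\alpha G)$. Given $G$, the variable $S(u)$ has mean $n$ and variance $n+Cn^2/G$. Also $Z_1(u)-\alpha K(u)$ has the mean in (5.2) and variance at most $\nu\le n$. Each arrival changes $Z_1-\alpha K$ by at most 1, so replacing $u$ by $U$ changes it by at most $|S(u)-n|$. This proves (c).

*Step 2: A local estimate.* Fix $G$ and $u$. Put
$$R_1=1+G,\qquad \ell_1=uR_1^{-1/\alpha}\le\lambda,\qquad \nu_>=\sum_{j>J}\nu_j.$$
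Let $X,X_1,X_2,\dots$ be i.i.d. with $P(X=j)=\nu_j/\nu_>$ for $j>J$, and let $f_a(z)=P(X_1+\dots+X_a=z)$.

Take $K$ Poisson with mean $\nu$. Given $K$, take independent multinomial vectors $\mathbf m,\mathbf m'$ with $K$ trials and probabilities $p_j=\nu_j/\nu$, $j\le J$. Set
$$a=K-\sum_{j\le J}m_j,\qquad z=n-\sum_{j\le J}jm_j,$$
and define $a',z'$ likewise. We show that there is $C_0=C_0(\alpha)$ such that, if $\ell_1\ge C_0J$, then
$$E|f_a(z)-f_{a'}(z')|\le C\delta_1/\sigma,\qquad \delta_1=(J/\ell_1)^{\alpha/2},\quad \sigma=\ell_1\sqrt{R_1}. \tag{5.4}$$

By (5.1), the $\nu_j$ decrease and are at most $Cu^\alpha j^{-1-\alpha}$. By Markov's inequality they are at least $cu^\alpha j^{-1-\alpha}$ for $j\le\ell_1/2$. Hence
$$\nu_>\asymp a_0:=(u/J)^\alpha=R_1/\delta_1^2,\qquad \sigma/J\le a_0^{1/\alpha},\qquad \max_jP(X=j)\le C/J.$$
Take $C_0\ge16$ so large that $\nu_>\ge6$. Let $\phi$ be the characteristic function of $X$. For $|t|\le\pi$ we have three bounds.

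* Let $|t|\le1/(4J)$ and $y=\min(1/|t|,\ell_1/4)\ge4J$. In $1-|\phi(t)|^2=E(1-\cos t(X_1-X_2))$, keep only $X_1\in[y,2y]$ and $X_2\in(J,2J]$. This gives $1-|\phi(t)|^2\ge cJ^\alpha t^2y^{2-\alpha}$.
* For $|t|>1/(4J)$ we have $|\phi(t)|\le1-c$. Indeed, the law of $X$ dominates a fixed multiple of the uniform law on $\{J+1,\dots,3J\}$, whose characteristic function has modulus $|\sin Jt|/(2J|\sin(t/2)|)$.
* Summation by parts gives $|\phi(t)|\le C_1/(eJ|t|)$ for some constant $C_1\ge1$.

Put $t=s/\sigma$ and suppose $a\ge\nu_>/2$. For $|t|\le C_1/J$, the first two bounds give $|\phi(t)|^a\le\exp(-c\min(s^2,|s|^\alpha))$. For $|t|>C_1/J$, the third gives $|\phi(t)|^a\le e^{-a}(C_1\sigma/J)^3|s|^{-3}\le C|s|^{-3}$. This proves the first of the inequalities
$$|\phi(s/\sigma)|^a\le\frac{C}{(1+|s|)^3},\qquad |1-\phi(s/\sigma)|\le\frac{C\delta_1^2(1+|s|)}{\sqrt{R_1}},\qquad |s|\le\pi\sigma. \tag{5.5}$$
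For the second, if $G\le1$ use $|1-\phi(t)|\le E\min(2,|t|X)\le C(J|t|)^\alpha$. If $G>1$, then $\lambda\le2^{1/\alpha}\ell_1$. Since $\sum_jj\nu_j=\alpha u^\alpha\lambda^{1-\alpha}/(1-\alpha)$, we may use $|1-\phi(t)|\le|t|EX\le C|t|J^\alpha\ell_1^{1-\alpha}$.

Fourier inversion and (5.5) show that, when $a\wedge a'\ge\nu_>/2$,
$$|f_a(z)-f_{a'}(z')|\le\frac C\sigma\Big(\frac{\delta_1^2|a-a'|}{\sqrt{R_1}}+\frac{|z-z'|}{\sigma}\Big).$$
The variables $a,m_1,\dots,m_J$ are independent Poisson. So
$$E|a-a'|\le C\sqrt{R_1}/\delta_1,\qquad E|z-z'|\le C(u^\alpha J^{2-\alpha})^{1/2}=C\sigma(J/\ell_1)^{1-\alpha/2}\le C\sigma\delta_1 .$$
This event therefore contributes at most $C\delta_1/\sigma$ to (5.4).

The complementary event has probability at most $2e^{-ca_0}$, and $f_a\le C/J$ whenever $a\ge1$. The case $a=0$ contributes $e^{-\nu_>}P(z=0)$, and
$$P(z=0)\le\int_{-\pi}^\pi e^{-\sum_{j\le J}\nu_j(1-\cos jt)}dt\le\frac2J+\int_{|t|>1/J}e^{-cu^\alpha|t|^\alpha}dt\le\frac CJ .$$
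Here we kept only the terms $j\le\min(J,\pi/|t|)$ and used $u\ge J$. The remaining contribution is thus at most $Ce^{-ca_0}/J$. This is at most $C\delta_1/\sigma$, because $\sigma/(J\delta_1)\le a_0^{1/\alpha+1/2}$. So (5.4) holds.

*Step 3: Locating $U$ and $K_n$.* From now on assume $J+\log n=o(\ell)$. Put
$$u_x=\frac{1-\alpha}{\alpha}\,\ell R^{1/\alpha}e^{x/\sqrt R},\qquad \xi_n=\sqrt R\log\frac U{u_0},\qquad \xi_n'=\frac{\sqrt R}\alpha\log\frac{K_n^*}{\kappa_\alpha b}.$$
For bounded $r$, $\log T$ is tight, and hence so is $\xi_n$.

For $r\to\infty$, the cumulants in Step 1 show that $\sqrt r\log(T/E(T\mid G))$, given $G$, is asymptotically centred normal with variance $(1-\alpha)^2/(\alpha(2-\alpha))$. The central limit theorem for $G$ contributes a further independent variance $(1-\alpha)^2/\alpha^2$. The contribution of $\gamma_n$ is negligible, as $R=o(n)$. Thus $\alpha\xi_n$ converges in law to $N(0,2(1-\alpha)^2/(2-\alpha))$. In particular $\xi_n$ is tight in all cases.

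Fix $A\ge1$ and let $I=[u_{-2A},u_{2A}]$. Constants other than $C_0$ may now depend on $A$. For $u\in I$ we have $\ell_1\asymp\ell(R/R_1)^{1/\alpha}$. Let $\mathcal E$ be the event, determined by $G$, that $\ell_1\ge C_0(J+\log n)$ throughout $I$. Chebyshev's inequality for $G$, with $R\ell^\alpha\ge n^\alpha$, gives
$$P(\mathcal E^c)\le CR^{-1}\big((J+\log n)/\ell\big)^{2\alpha}\le C\delta .$$
Enlarging $C_0$ if necessary, we have on $\mathcal E$, for $u\in I$, $j\le J$ and large $n$,
$$P(\gamma_{j-\alpha}>\lambda)\le2^Je^{-\lambda/2}\le n^{-3},\qquad \kappa-\nu=G+O(1),\qquad 0\le\kappa-\nu\le G\le\kappa q_0/2. \tag{5.6}$$
It follows that $E[(K(u)+\lfloor r\rfloor-\kappa)^2;\mathcal E]\le Cb$. At $u=u_x$ we have $\kappa=\kappa_\alpha be^{\alpha x/\sqrt R}$. As $R/b\le\delta^2$, we obtain for $|x|\le2A$ and $\eta>0$
$$P\Big(\Big|\frac{\sqrt R}\alpha\log\frac{K(u_x)+\lfloor r\rfloor}{\kappa_\alpha b}-x\Big|\ge\eta\Big)\le C_\eta\delta .$$
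Now $K(\cdot)$ is nondecreasing and $K_n=K(U)$. Applying the last bound on a finite grid of values $x$, with $A$ arbitrary, shows that $\xi_n'-\xi_n\to0$ in probability. This proves (b). Applying it at $x=\pm2A$ gives
$$P(|\xi_n'|\le A,\ U\notin I)\le C\delta. \tag{5.7}$$

*Step 4: The conditional law.* By (5.3), given $G$, $U=u$ and $K_n=k$, the law of $\mathbf M_n^J$ is the multinomial law with parameters $(k;p_1,\dots,p_J)$, reweighted by $f_a(z)/\bar f$. Here $\bar f=E(f_a(z)\mid K=k)$. Let $D_1$ be the total variation distance between the weighted and unweighted laws. Then
$$\bar fD_1\le E\big(|f_a(z)-f_{a'}(z')|\bigm|K=k\big).$$
The conditional density of $(U,K_n)$ given $G$ is $(n/u)P(K=k)\bar f$. So on $\mathcal E$, by (5.4),
$$E(D_1;U\in I\mid G)\le C\int_I\frac nu\,J^{\alpha/2}u^{-1-\alpha/2}R_1^{1/\alpha}\,du\le C\delta\,(R_1/R)^{1/\alpha}. \tag{5.8}$$
The expectation of the right side is at most $C\delta$, uniformly in $r$.

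It remains to compare the unweighted law with $\mathrm{Mult}(k^*)$, where $k^*=k+\lfloor r\rfloor$. We work on $\mathcal E\cap\{U\in I,|\xi_n'|\le A\}$. There $k,k^*,\kappa,\nu\asymp b$ and $|k^*-\kappa|\le Cb/\sqrt R$.

By (5.6), replacing $p_j$ with $\kappa q_j/\nu$ costs at most $kn^{-3}\le\delta$. After this replacement, the two laws agree conditionally on the sum of the coordinates. Those sums are binomial. The difference of their means is $1-q_0$ times
$$\frac{k\kappa}\nu-k^*=\frac{k^*(\kappa-\nu-\lfloor r\rfloor)+\lfloor r\rfloor(k^*-\kappa)}{\nu}=O\big(|G-r|+\sqrt R\big).$$
Both variances are $\asymp bq_0\asymp R/\delta^2$, and their ratio is
$$\frac{k\kappa^2}{k^*\nu^2}\Big(1-\frac{\kappa-\nu}{\kappa q_0}\Big)=1+O\big(\delta^2(1+G/R)\big).$$
Apply Lemma 5.1 in one dimension to each binomial, and compare the two normal laws. The distance between the binomials is at most $C\delta(1+|G-r|/\sqrt R+G/R)$, which has expectation at most $C\delta$.

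Combine this with (5.7), (5.8) and $P(\mathcal E^c)\le C\delta$, and average over $(G,U)$ given $K_n$. By convexity, the distance in (a), multiplied by $\mathbf 1\{|\xi_n'|\le A\}$, has expectation at most $C\delta$. Here we used that $\xi_n'$ is a function of $K_n$. As $\xi_n'$ is tight and $A$ is arbitrary, (a) follows. $\square$

### 5.3 Proof of Lemma 2.2

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. We use the following known inequalities, in which $\boldsymbol\eta$ is a standard normal vector.

* Ball (1993); see also Bentkus (2003). For convex $A\subset\mathbb R^J$, $P(\boldsymbol\eta\notin A,\operatorname{dist}(\boldsymbol\eta,A)\le x)\le4J^{1/4}x$.
* Gaussian isoperimetry (Borell, 1975). If $P(\boldsymbol\eta\in A)=\Phi(x)$, then $P(\operatorname{dist}(\boldsymbol\eta,A)\le1)\ge\Phi(x+1)$.
* Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). Let $\boldsymbol\zeta\in\mathbb R^p$ be Gaussian with all variances at least $\sigma^2$. Let $A^{\pm x}$ be a rectangle $A$ with every face moved outwards or inwards by $x$. Then
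$$P(\boldsymbol\zeta\in A^{x}\setminus A^{-x})\le Cx\sqrt{\log(ep)}/\sigma. \tag{5.9}$$
* The Poisson form (Short, 2013) of the inequalities of Zubkov and Serov (2013). Let $\rho(x)=\operatorname{sgn}(x-1)\sqrt{2(x\log x-x+1)}$. If $Z$ is Poisson with mean $\lambda$, then
$$\Phi\big(\sqrt\lambda\,\rho(m/\lambda)\big)\le P(Z\le m)\le\Phi\big(\sqrt\lambda\,\rho((m+1)/\lambda)\big),\qquad m=0,1,\dots \tag{5.10}$$

Drop the subscript $k$. Put $\mu_j=kq_j$, $h=\mu^{-1/2}$, $\Sigma=k\mathbf Q$, and $\mathbf X=\mathbf N+\mathbf V$ as in Lemma 5.1. By (2.1), $h_1:=\|\Sigma^{-1}\|^{1/2}\le Ch$. So the relative entropy of $\mathbf X$ with respect to $\mathbf Y$ is at most $Ce_{\mathcal C}^2$, and $d_{TV}(\mathbf X,\mathbf Y)\le Ce_{\mathcal C}$.

For (b), monotonicity in $J$ lets us assume that $e_{\mathcal A}$ is below a fixed small constant. Otherwise decrease $J$ until this first holds; the new value is at least $J_0$ when $k$ is large. The sets used for (b) will involve only the coordinates in $B=\{j:J/2<j\le J\}$.

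*Step 1: Upper bound for convex sets.* Let $A$ be convex, and measure distance in the norm $|\Sigma^{-1/2}\mathbf x|$.

If $\mathbf m\notin A$, then $\mathbf m+\mathbf V$ and $\mathbf m-\mathbf V$ cannot both lie in $A$. So $p:=P(\mathbf m+\mathbf V\in A)\le\frac12$. Represent $\mathbf V$ as $(\Phi(\eta_j)-\frac12)_j$, a 1-Lipschitz Euclidean image of $\boldsymbol\eta$. Isoperimetry and the log-concavity of $\Phi$ give
$$P\big(\operatorname{dist}(\mathbf m+\mathbf V,A)\le h_1\big)\ge\Phi\big(\Phi^{-1}(p)+1\big)\ge\tfrac32p .$$
Consequently, by Ball's inequality,
$$P(\mathbf X\in A,\mathbf N\notin A)\le2P\big(\mathbf X\notin A,\operatorname{dist}(\mathbf X,A)\le h_1\big)\le Ce_{\mathcal C}+8J^{1/4}h_1 .$$
Thus $P(\mathbf Y\in A)\le P(\mathbf N\in A)+Ce_{\mathcal C}$.

Conversely, let $\mathbf N'$ be $\mathbf Y+\mathbf V$ with each coordinate rounded to the nearest integer. Then
$$d_{TV}(\mathbf N',\mathbf N)\le d_{TV}(\mathbf Y+\mathbf V,\mathbf X)\le E|\Sigma^{-1/2}\mathbf V|+Ce_{\mathcal C}\le Ce_{\mathcal C}.$$
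Given $\mathbf Y$, the coordinates of $\mathbf N'-\mathbf Y$ are independent and centred, each with range of length at most 1. If $\operatorname{dist}(\mathbf Y,A)=x>0$, a separating hyperplane and Hoeffding's inequality give $P(\mathbf N'\in A\mid\mathbf Y)\le e^{-2x^2/h_1^2}$. Integrating with Ball's inequality yields $P(\mathbf N'\in A)\le P(\mathbf Y\in A)+CJ^{1/4}h_1$. This proves (a) for $\mathcal C$.

*Step 2: Lower bound for convex sets.* Let $\sigma_j^2=\mu_j(1-q_j)$ and $f(x)=(x^2-1)/2-\sin x$. Since $0\le f''\le2$, the function
$$F(\mathbf y)=J^{-1/2}\sum_{j\in B}f\big((y_j-\mu_j)/\sigma_j\big)$$
is convex. Clearly $EF(\mathbf Y)=0$. Taylor expansion of the binomial characteristic function gives
$$Ee^{i(N_j-\mu_j)/\sigma_j}=\exp\Big(-\frac12-\frac{i(1-2q_j)}{6\sigma_j}+O(h^2)\Big).$$
As $\sigma_j\asymp1/h$ on $B$, taking imaginary parts shows that $EF(\mathbf N)\ge c_1e_{\mathcal C}$ for large $J$.

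Next expand $F(\mathbf N+\mathbf V)$ about $\mathbf N$. The linear terms are conditionally independent and centred, so
$$E|F(\mathbf X)-F(\mathbf N)|\le Ch+C\sqrt J\,h^2\le Ce_{\mathcal C}/\sqrt J .$$

The correlation matrix of $\mathbf Y$ has norm at most $1/(1-\alpha)$. Diagonalise the quadratic part of $F$, and apply Gaussian concentration to its Lipschitz sine part. This gives $Ee^{2|F(\mathbf Y)|}\le C$ for large $J$.

Let $F_M=(-M)\vee(F\wedge M)$, $g=F-F_M$ and $\bar g=g(\mathbf Y)-Eg(\mathbf Y)$. Given $\eta>0$, we can therefore fix $M$, independently of $J$ and $k$, so that $E\bar g^2e^{|\bar g|}\le\eta^2$. Then $\log Ee^{t\bar g}\le t^2\eta^2$ for $0\le t\le1$. For $e_{\mathcal C}\le\eta$, the variational inequality for relative entropy, with $t=e_{\mathcal C}/\eta$, gives
$$Eg(\mathbf X)-Eg(\mathbf Y)\le Ce_{\mathcal C}^2/t+t\eta^2=(C+1)\eta\,e_{\mathcal C}.$$
Choose $\eta$ with $(C+1)\eta\le c_1/4$. Since $|g(\mathbf X)-g(\mathbf N)|\le|F(\mathbf X)-F(\mathbf N)|$, we obtain for large $J$
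$$\tfrac12c_1e_{\mathcal C}\le EF_M(\mathbf N)-EF_M(\mathbf Y)=\int_{-M}^M\big(P(F(\mathbf Y)\le x)-P(F(\mathbf N)\le x)\big)dx\le2M\,d_{\mathcal C}(\mathbf N,\mathbf Y).$$
This proves (b) for $\mathcal C$.

*Step 3: A Gaussian representation for rectangles.* Step 1 covers $J=1$, so assume $J\ge2$. Let $\eta_0,\dots,\eta_J$ be independent standard normal variables, and put
$$w_j=\sqrt{q_j},\qquad \zeta_j=\eta_j-w_j\sum_{i=0}^Jw_i\eta_i,\qquad \tilde N_j=\frac{N_j-\mu_j}{\sqrt{\mu_j}}.$$
The vector $\boldsymbol\zeta=(\zeta_j)_{1\le j\le J}$ has the law of $((Y_j-\mu_j)/\sqrt{\mu_j})_j$. It is also distributed as $(\eta_j)_{1\le j\le J}$ conditioned on $\sum_{i=0}^Jw_i\eta_i=0$.

For $j\ne1,2$, let $\Theta_j$ be the nondecreasing quantile map for which $\mu_j+\sqrt{\mu_j}\,\Theta_j(\eta_j)$ is Poisson with mean $\mu_j$. Let $\Theta_1,\Theta_2$ be the identity, and let $\Theta$ act coordinatewise.

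Extend $\rho^{-1}$ by zero to the left of $-\sqrt2$. By (5.10), the Poisson quantile at $\Phi(x)$ is within 1 of $\mu_j\rho^{-1}(x/\sqrt{\mu_j})$. Moreover $\rho^{-1}(y)=1+y+y^2/6+O(|y|^3)$ near zero, and $\rho^{-1}(y)\le C(1+y^2)$ everywhere. So for all $x$ and $j\ne1,2$,
$$|\Theta_j(x)-x|\le\frac{C(1+x^2)}{\sqrt{\mu_j}},\qquad \Theta_j(x)=x+\frac{x^2}{6\sqrt{\mu_j}}+O\Big(\frac1{\sqrt{\mu_j}}+\frac{|x|^3}{\mu_j}\Big). \tag{5.11}$$

We claim that
$$d_{\mathcal R}\big(\tilde{\mathbf N},\Theta(\boldsymbol\zeta)\big)\le C\sqrt{J/k}\le ChJ^{-\alpha/2}. \tag{5.12}$$
Fix $A=\prod_jI_j$, and put
$$\chi=\prod_{j\ge3}\mathbf 1\{\Theta_j(\eta_j)\in I_j\},\qquad S=\sum_{j\ne1,2}w_j\Theta_j(\eta_j),\qquad S'=\sum_{j\ne1,2}w_j\eta_j,$$
where the sums include $j=0$. A multinomial vector is an independent Poisson vector $(Z_j)$ conditioned on its total. Hence
$$P(\tilde{\mathbf N}\in A)=E[\chi\,g_1(S)],\qquad P(\Theta(\boldsymbol\zeta)\in A)=E[\chi\,g_2(S')].$$
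Here, with $\tilde Z_i=(Z_i-\mu_i)/\sqrt{\mu_i}$,
$$g_1(s)=\frac{P(\tilde Z_1\in I_1,\ \tilde Z_2\in I_2,\ w_1\tilde Z_1+w_2\tilde Z_2=-s)}{P(\mathrm{Poi}(k)=k)},\qquad g_2(s)=\sqrt{2\pi}\,(f_1*f_2)(-s),$$
and $f_i$ is the density of $w_i\eta_i$ restricted to $w_iI_i$.

The $f_i$ have uniformly bounded suprema and variations. So $g_2$ is bounded and Lipschitz, uniformly in $I_1,I_2$. By the local limit theorem, the mass functions of $Z_1,Z_2$ are uniformly within $C/k$ of the matching normal densities. Substituting these densities changes the numerator of $g_1$ by $O(1/k)$. So does replacing the resulting sum by an integral, since the summand is unimodal and $O(1/k)$. With Stirling's formula, this gives $|g_1(S)-g_2(S)|\le C/\sqrt k$. Finally, $S-S'$ is a sum of independent centred terms, and (5.11) gives $E(S-S')^2\le CJ/k$. This proves (5.12).

*Step 4: Upper bound for rectangles.* Let $x_0=2\sqrt L$, and suppose exactly one of $\boldsymbol\zeta$ and $\Theta(\boldsymbol\zeta)$ lies in $A$. By (5.11), one of two events occurs:

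* $\boldsymbol\zeta\in A^{x}\setminus A^{-x}$, with $x=Ch(1+x_0^2)$;
* some $\zeta_j$ with $|\zeta_j|>x_0$ is within $Ch(1+\zeta_j^2)$ of an endpoint of $I_j$.

The first has probability at most $ChL^{3/2}$, by (5.9). Each $\zeta_j$ has density at most $C\varphi$, so the second has probability at most
$$CJh\sum_{m\ge\lfloor x_0\rfloor}(m+1)^2e^{-m^2/2}\le CJhe^{-x_0^2/4}\le Ch .$$
With (5.12), this proves (a) for $\mathcal R$ and $\mathcal O$.

*Step 5: Lower bound for orthants.* Define $t$ by $J\bar\Phi(t)=1$. Then $t^2\asymp L$ and $t^3h\le C$. Let $t'=t-c_2t^2h$. For small $c_2$ and large $J$, (5.11) gives $\Theta_j(t')>t$ for all $j\in B$. Hence
$$P\big(\max_B\zeta_j\le t\big)-P\big(\max_B\Theta_j(\zeta_j)\le t\big)\ge P\big(t'<\max_B\zeta_j\le t\big).$$

Put $v=\sum_Bq_j=O(J^{-\alpha})$ and $S_B=\sum_Bw_j\eta_j$. Relative to the law of $(\eta_j)_{j\in B}$, the law of $(\zeta_j)_{j\in B}$ has density $(1-v)^{-1/2}\exp(-S_B^2/(2(1-v)))$. This is at least $c$ when $|S_B|\le1$.

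For $j\in B$, consider the event that $t'<\eta_j\le t$, that $\eta_i\le t'$ for all other $i\in B$, and that $|S_B-w_j\eta_j|\le\frac12$. These events are disjoint, and each implies $|S_B|\le1$ for large $J$. Also $\bar\Phi(t')\le C/J$, because $t(t-t')\le C$. Using Chebyshev's inequality and $\varphi(t)\ge t/J$, we get
$$P\big(t'<\max_B\zeta_j\le t\big)\ge c\,|B|\,(t-t')\varphi(t)\big((1-C/J)^J-4v\big)\ge ct^3h .$$
The error in (5.12) is smaller than half of this for large $J$. This proves (b) for $\mathcal O$ and $\mathcal R$.

*Step 6: The limiting profile.* Put $x_1=\sqrt{2\log J}$ and $\tau=x_1^3h/6$. By subsequences, assume $\tau\to\tau_0\in[0,\infty]$. The case $\tau_0=0$ follows from (a). The case $\tau_0=\infty$ follows from the finite cases by decreasing $J$. So let $0<\tau_0<\infty$. Then $J\to\infty$ and $h\asymp L^{-3/2}$.

Let $J_1=\lfloor\sqrt J\rfloor$. Define $\zeta_j'=\eta_j-w_j\sum_{i=1}^{J_1}w_i\eta_i$ for $j\le J_1$, and $\zeta_j'=\eta_j$ for $j>J_1$. Then $E\max_j|\zeta_j-\zeta_j'|\le CJ_1^{-\alpha/2}$, so $d_{\mathcal R}(\boldsymbol\zeta,\boldsymbol\zeta')\to0$ by (5.9). Preimages of rectangles under $\Theta$ are rectangles, so also $d_{\mathcal R}(\Theta(\boldsymbol\zeta),\Theta(\boldsymbol\zeta'))\to0$.

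By the argument of Step 4, applying $\Theta$ to the first $J_1$ coordinates changes their rectangle probabilities by $O(L^{3/2}\mu_{J_1}^{-1/2})=o(1)$. In $\boldsymbol\zeta'$ these coordinates are independent of the rest. Together with (5.12), this gives
$$d_{\mathcal A}(\mathbf N,\mathbf Y)=\sup\Big|\prod_{j>J_1}(1-\pi_j)-\prod_{j>J_1}(1-\pi_j')\Big|+o(1), \tag{5.13}$$
where $\pi_j=P(\eta_j\notin I_j)$, $\pi_j'=P(\Theta_j(\eta_j)\notin I_j)$, and the supremum is over $\prod_jI_j\in\mathcal A$.

By (5.11), for $|x|\le x_1$ the map $\Theta_j$ crosses level $x$ at $x-x^2/(6\sqrt{\mu_j})+O(h)$. Also $\log(\bar\Phi(x-y)/\bar\Phi(x))=xy+O(|y|)$ for $x\ge0$ and $|y|\le1$. Hence, uniformly in $J_1<j\le J$ and $0\le x\le x_1$,
$$P\big(\pm\Theta_j(\eta_j)>x\big)=\bar\Phi(x)\exp\Big(\pm\frac{x^3}{6\sqrt{\mu_j}}+o(1)\Big), \tag{5.14}$$
and the same holds with $\ge$ in place of $>$. Since $\bar\Phi(x_1)=o(1/J)$, all tails beyond $x_1$ are $o(1/J)$. So, uniformly over intervals containing 0,
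$$\pi_j'\le e^{\tau_0+o(1)}\pi_j+o(1/J),\qquad \pi_j\le e^{\tau_0+o(1)}\pi_j'+o(1/J). \tag{5.15}$$

The Berry–Esseen theorem gives $|\pi_j-\pi_j'|\le Ch$. If more than $h^{-3/4}$ indices have $\pi_j\ge\sqrt h$, both products in (5.13) are $o(1)$. Otherwise the subproducts over those indices differ by $O(h^{1/4})$.

For the other indices, $0\in I_j$ once $k$ is large. Their subproducts are $\exp(-\sum\pi_j)+o(1)$ and $\exp(-\sum\pi_j')+o(1)$. By (5.15) and the definition of $D$, these differ by at most $D(\tau_0)+o(1)$. Thus $\limsup d_{\mathcal R}(\mathbf N,\mathbf Y)\le D(\tau_0)$.

For the reverse bound, fix $x>0$ and $0<\epsilon<1$. Take $I_j=(-\infty,t]$ for $(1-\epsilon)J<j\le J$, where $\epsilon J\bar\Phi(t)=x$, and take $I_j=\mathbb R$ otherwise. Then $t\sim x_1$, and $t\le x_1$ eventually. By (5.13) and (5.14),
$$\liminf d_{\mathcal O}(\mathbf N,\mathbf Y)\ge e^{-x}-\exp\big(-x\,e^{(1-\epsilon)^{(1+\alpha)/2}\tau_0}\big).$$
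Let $\epsilon\downarrow0$ and maximise over $x$ to obtain $D(\tau_0)$. This proves (c). $\square$
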